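# Consistency of Cross Learning with Operational Data Analytics (ODA): An Elementary Proof for Bounded Profits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross learning uses the long history of an old system to simulate the small-sample problem faced in a new one. Feng, Li and Shanthikumar (2026, Theorem 5) state that the resulting decision converges to the parametric ODA decision, with exponential error bounds for the profit and for the decision. We derive all three conclusions from one deviation bound, whose proof needs only Hoeffding's inequality and a finite cover. No complexity estimate or gradient analysis is involved. We assume a bounded continuous profit, a demand density for which the benchmark exists at every positive base point, and a consistent density estimate with a standard kernel. The bound for the decision also needs a Lipschitz condition and quadratic growth at the optimum. The exponential bounds are conditional on the old data, and their constants depend on the simulation budget. We show that the printed statement is false without these two qualifications.

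**Keywords:** Operational Data Analytics; Cross Learning; Consistency; Hoeffding's Inequality; Small Sample

## 1 Introduction

A firm that opens a distribution center must stock it after observing only a few days of demand. It may, however, have years of data from an older center whose demand differs only in scale. Feng, Li and Shanthikumar (2026), henceforth FLS, propose *cross learning* for this situation. One fits a density to the old data, simulates many short samples from it, and keeps those whose shape resembles the sample at hand. The decision rule is then tuned on the retained samples.

The central guarantee for this method is Theorem 5 of FLS, which concerns the entire class of homogeneous decision rules. Let $N$ be the size of the old sample, and let the profit lie in $[a,b]$. The theorem has three conclusions. First, the probability that the estimated profit is off by $\epsilon$ somewhere on a compact set of decisions is

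$$
\mathcal O\Big(\exp\Big(-\frac{2N\epsilon^2-4C\sqrt N\epsilon}{(b-a)^2}\Big)\Big),\qquad C>0. \tag{1}
$$

Second, if the optimal decision is unique, the learned decision converges to it in probability. Third, under smoothness and strong concavity, (1) also bounds the probability that the decision is off by $\epsilon$.

Our proof rests on two observations. Because $\epsilon$ is fixed before $N$ grows, uniformity over decisions costs only a finite union bound. Moreover, the third conclusion is an instance of the first, with the profit replaced by its difference quotient at the optimum. One deviation bound therefore gives the whole theorem, and the $\sqrt N$ term in (1) disappears. The size and the distribution of the retained cluster, which FLS treat in two separate lemmas, come from a single calculation with Hölder's inequality.

The printed theorem leaves several points open, and a proof has to settle them. We take the profit bounds to hold at every decision evaluated, and we normalize the benchmark. We require the benchmark to exist at every positive base point and the kernel estimate to be consistent. Section 3 explains these conventions. In addition, (1) must be read conditionally on the old data. It then holds for any given $a,b$ if the simulation budget is large enough, and for any budget of the prescribed order if $[a,b]$ is wide enough. Section 4.3 shows that these qualifications cannot be dropped.

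Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 presents the results, and Section 5 concludes. All proofs are in Appendix A. They use no result of FLS.

## 2 Literature Review

This note draws on three lines of work.

### 2.1 Operational Statistics

Liyanage and Shanthikumar (2005) and Chu et al. (2008) optimize the order quantity directly as a function of the data when the demand is known up to scale. The idea is related to the equivariant estimation of Pitman (1939). Feng and Shanthikumar (2023) develop it into the ODA framework.

The cross-learning procedure and the theorem studied here are due to FLS, and we know of no proof other than theirs. The part of their online appendix containing that proof was not available to us. Our comparisons therefore refer to the lemmas and hypotheses in their main text.

### 2.2 Simulation and Density Estimation

Retaining simulated samples that resemble the observed one is the rejection step of approximate Bayesian computation. Barber et al. (2015) analyze the acceptance probability and the limiting law for a fixed simulator. Our Lemma 2 is a counterpart for an estimated simulator. We use the following result.

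**(D)** *(Devroye 1983.) Let $\hat f$ be the kernel estimate from $N$ i.i.d. observations of a density $f$ on $\mathbb R$, with a probability density as kernel and a deterministic bandwidth $\lambda$. If $\lambda\to0$ and $N\lambda\to\infty$, then $\int|\hat f-f|\to0$ almost surely. Conversely, if $\int|\hat f-f|\to0$ in probability, then $\lambda\to0$ and $N\lambda\to\infty$.*

In Lemma 1 we bound moments by conditioning on the variables already used, a device of Janson et al. (2004). That lemma also uses the classical Riesz–Scheffé argument.

### 2.3 Sample Average Approximation

Covering a compact set by finitely many envelopes goes back to Wald (1949). Shapiro et al. (2009) survey exponential bounds for sample average approximation. Controlling an optimizer through quadratic growth and a Lipschitz perturbation is standard (Bonnans and Shapiro 2000), and our difference quotient is a form of that argument. The counterexample in Section 4.3 uses the change of measure of Bahadur (1960). The concentration inequality we need is the following.

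**(H)** *(Hoeffding 1963.) An average of $k$ independent $[0,1]$-valued random variables exceeds its mean by $\delta>0$ or more with probability at most $e^{-2k\delta^2}$.*

## 3 The Problem

A decision $y\ge0$ earns $\psi(y,x)$ when the demand is $x$. The demand is $\theta Z$ in the focal system and $\theta^oZ$ in the old system. The scales $\theta,\theta^o>0$ and the law of $Z$ are unknown. We have $n$ i.i.d. observations from the focal system and $N$ from the old one. Throughout, $n\ge1$ is fixed and limits are taken as $N\to\infty$.

**Assumption 1 (Profit Function)** *The function $\psi:\mathbb R_+^2\to[a,b]$, $a<b$, is measurable, and it is continuous in the decision.*

This is what we need from the Lipschitz and boundedness conditions of FLS, with the bounds applying to every decision that the procedure evaluates. For the newsvendor, this means capping orders at a capacity $\bar y$. A null set of exceptional demands is harmless, because all demands below have densities.

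**Assumption 2 (Random Parameter)** *The variable $Z>0$ has mean one and a density $f$ that is positive on $(0,\infty)$, with*

$$
\int_0^\infty x^{n-1}f(x)^n\,\mathrm dx<\infty. \tag{2}
$$

FLS do not list (2), but their benchmark needs it, as explained next. It holds whenever $xf(x)$ is bounded, and so for all gamma, Weibull and lognormal demands.

### 3.1 The Parametric Benchmark

Write a sample as $t\boldsymbol u$, where $t$ is its average and the *base point* $\boldsymbol u$ has average one. A rule that is homogeneous of order $\iota$ and chooses $\gamma$ at $\boldsymbol u$ must choose $t^\iota\gamma$ at $t\boldsymbol u$. Fix the base point $\boldsymbol z$ of the focal sample. We take its coordinates to be positive, as they are almost surely.

In the coordinates $(t,u_1,\dots,u_{n-1})$, a sample of size $n$ from $f$ has density $nq_{\boldsymbol u}(t)$, where

$$
q_{\boldsymbol u}(t)=t^{n-1}\prod_{i=1}^nf(tu_i),\qquad t>0.
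$$

Given the base point $\boldsymbol z$, the average thus has law $Q(\mathrm dt)=q_{\boldsymbol z}(t)\,\mathrm dt/\int q_{\boldsymbol z}$. The expected profit is

$$
\phi(\gamma)=\iint\psi(t^\iota\gamma,x)f(x)\,\mathrm dx\,Q(\mathrm dt).
$$

The parametric ODA decision, denoted $y^*_{\mathrm H\iota}(\boldsymbol z)$ by FLS, maximizes $\phi$.

The function $\phi$ is their $\phi_B$ divided by the mass of the ray through $\boldsymbol z$. This normalization does not move the maximizer. It is necessary because the estimate of $\phi$ is an average, as the case $\psi\equiv1$ shows.

The integral in (2) is $\int q_{(1,\dots,1)}$, and by Hölder's inequality its finiteness makes $\int q_{\boldsymbol u}$ finite for every positive $\boldsymbol u$. Thus (2) says exactly that the benchmark exists at every positive base point.

### 3.2 Learning from the Old System

Let $X^o_1,\dots,X^o_N$ be the old data, with average $\bar X^o$. With $K_\lambda(x)=K(x/\lambda)/\lambda$, the fitted density is

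$$
g_N(x)=\frac1N\sum_{i=1}^NK_\lambda\big(x-X_i^o/\bar X^o\big).
$$

Draw $m$ independent samples $\boldsymbol Z^{(1)},\dots,\boldsymbol Z^{(m)}$ of size $n$ from $g_N$, and let $T_j$ be the average of $\boldsymbol Z^{(j)}$. The retained samples form the cluster

$$
J=\{j:d(\boldsymbol Z^{(j)}/T_j,\boldsymbol z)\le\eta\},\qquad d(\boldsymbol u,\boldsymbol z)^2=\frac1n\sum_{i=1}^n(u_{[i]}-z_{[i]})^2,
$$

where brackets denote sorted coordinates.

**Assumption 3 (Simulation)**

1. *For some $c_1,c_2>0$, we have $m/N^n\to c_1$ and $\eta=c_2m^{-1/n}$.*
2. *The kernel $K$ is a bounded symmetric density, nonincreasing in $|x|$, with a finite first moment. The bandwidth is deterministic, with $\lambda\to0$ and $N\lambda\to\infty$.*

The first part is the scaling of FLS, and the second covers their Gaussian kernel. Their Lemma 3 takes almost-everywhere convergence of the fitted density as a hypothesis. That hypothesis already forces our bandwidth conditions, by Scheffé's theorem, (D), and the first paragraph of the proof of Lemma 1 below.

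For a bounded function $h(\gamma,t,x)$, define

$$
\hat h(\gamma)=\frac1{|J|}\sum_{j\in J}\frac1{(m-1)n}\sum_{\ell\ne j}\sum_{i=1}^nh\big(\gamma,T_j,Z_i^{(\ell)}\big),\qquad
\bar h(\gamma)=\iint h(\gamma,t,x)f(x)\,\mathrm dx\,Q(\mathrm dt).
$$

The cross-learning objective $\hat\phi$, Equation (30) of FLS, is $\hat h$ for $h=\psi(|t|^\iota\gamma,|x|)$. In this case $\bar h=\phi$. The absolute values only give a meaning to the negative draws that a kernel can produce. We set $\hat\phi\equiv a$ if $J=\emptyset$.

Fix a compact set $\Gamma\subset\mathbb R_+$ of candidates. The cross-learned decision $\hat\gamma=y_{\mathrm{CrL:H}\iota}(\boldsymbol z)$ is any measurable maximizer of $\hat\phi$ on $\Gamma$. We write $\Pr^o$ for probability conditional on the old data.

## 4 Cross Learning

Assumptions 1–3 are in force throughout this section.

### 4.1 The Simulated Cluster

Membership in the cluster restricts only the relative sizes of the coordinates, so it is natural to measure densities on a multiplicative scale. Put $w=4\sqrt n\,\eta/\min_iz_i$, which is of order $1/N$. For $x\ne0$, define a window, a window average and a norm by

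$$
W(x)=\{xe^s:|s|\le w\},\qquad Ag(x)=\frac1{2w}\int_{W(x)}g(y)\,\mathrm dy,\qquad \|v\|=\Big(\int_{\mathbb R}|v(x)|^n\frac{\mathrm dx}{|x|}\Big)^{1/n}.
$$

The first lemma concerns only the density estimate. It proves, in the form we need, the convergence that Lemma 3 of FLS takes as a hypothesis.

**Lemma 1** *Almost surely, $\int|g_N-f|\to0$ and $\big\|A|g_N-f|\big\|\to0$.*

Let $p=\Pr^o\{1\in J\}$, and let $Q_N$ be the law of $T_1$ given the old data and the event $\{1\in J\}$. The next lemma gives the size and the law of the cluster together, with $\eta\to0$ and $N\to\infty$ simultaneously.

**Lemma 2** *Almost surely, $Q_N\to Q$ in total variation and $mp/N\to\rho$. Here $\rho=c_0c_1^{1/n}c_2^{n-1}$, and $c_0\in(0,\infty)$ depends only on $f$, $n$ and $\boldsymbol z$.*

Thus $\rho$ is the expected number of retained samples per old observation, in the limit. It can be made arbitrarily large by raising $c_1$.

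### 4.2 Consistency of the Homogeneous Solution

The following deviation bound yields all three conclusions.

**Lemma 3** *For almost every sequence of old data, the following holds. Let $h$ be measurable, continuous in $\gamma$ on a compact set $\Gamma'\subset\mathbb R$, and valued in an interval of length $\Delta$. Then, for $0<\epsilon\le\Delta$ and all sufficiently large $N$,*

$$
{\Pr}^o\Big\{J=\emptyset\ \text{ or }\ \sup_{\Gamma'}|\hat h-\bar h|\ge\epsilon\Big\}\le\exp\Big(-\frac{\rho N\epsilon^2}{10\Delta^2}\Big).
$$

**Theorem 1 (Consistency of Cross Learning)** *Suppose Assumptions 1–3 hold, $\boldsymbol z$ is a positive base point, and $\Gamma$ is compact. The following statements hold for almost every sequence of old data.*

*i) For every $\epsilon>0$ and all sufficiently large $N$,*

$$
{\Pr}^o\Big\{\sup_\Gamma|\hat\phi-\phi|\ge\epsilon\Big\}\le\exp\Big(-\frac{\rho N\epsilon^2}{10(b-a)^2}\Big). \tag{3}
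$$

*ii) If $\phi$ has a unique maximizer $\gamma^*$ on $\Gamma$, then $\hat\gamma\to\gamma^*$ almost surely. In particular, $\hat\gamma\to\gamma^*$ in probability, both conditionally and unconditionally.*

*iii) Suppose, in addition, that there are $L,\sigma>0$ such that, for all $\gamma\in\Gamma$ and $t,x>0$,*

$$
|\psi(t^\iota\gamma,x)-\psi(t^\iota\gamma^*,x)|\le L|\gamma-\gamma^*|,\qquad \phi(\gamma^*)-\phi(\gamma)\ge\sigma(\gamma-\gamma^*)^2. \tag{4}
$$

*Then, for every $\epsilon>0$ and all sufficiently large $N$,*

$$
{\Pr}^o\{|\hat\gamma-\gamma^*|\ge\epsilon\}\le\exp\Big(-\frac{\rho N\sigma^2\epsilon^2}{40L^2}\Big). \tag{5}
$$

The threshold for $N$ may depend on $\epsilon$ and on the old data.

**Recovering the printed exponent.** The bounds (3) and (5) are at most $\exp(-2N\epsilon^2/(b-a)^2)$ when $\rho\ge20$ and $\rho\ge80L^2/(\sigma(b-a))^2$, respectively. So, for given $a$ and $b$, they imply (1) for every $C>0$ once $c_1$ is large enough. Alternatively, FLS require of $a$ and $b$ only that they bound $\psi$. For arbitrary $c_1$ and $c_2$, the bounds (3) and (5) imply (1) with a sufficiently wide bounding interval, which does not depend on $\epsilon$ or $N$.

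**Recovering the printed hypotheses.** For their third conclusion, FLS assume a unique interior maximizer, a bounded Lipschitz gradient over $\Gamma$, and a strongly concave expected profit. A bounded function cannot be strongly concave on all of $\mathbb R_+$, so we read these as conditions on $\gamma\mapsto\psi(t^\iota\gamma,x)$ and its expectation over $\Gamma$.

These conditions imply (4). On an interval around $\gamma^*$, the mean value theorem gives the first inequality and strong concavity gives the second. On the rest of $\Gamma$, both hold with other constants, because $\psi$ is bounded and the maximizer is unique.

Condition (4) does not require differentiability. For example, the kinked newsvendor profit with capacity $\bar y$ satisfies its first inequality whenever $\gamma^*>0$, since $|\min\{t\gamma,\bar y\}-\min\{t\gamma^*,\bar y\}|\le\bar y|\gamma-\gamma^*|/\gamma^*$.

### 4.3 Limits of the Exponential Bounds

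The exponent must depend on the simulation budget. For $n\ge2$, Lemma 2 shows that the cluster is empty with probability $(1-p)^m=e^{-(\rho+o(1))N}$. On that event the procedure has no estimate to offer. With $a$ and $b$ held fixed, this probability alone exceeds (1) for large $N$ when $\rho<2\epsilon^2/(b-a)^2$.

Conditioning on the old data is also necessary, whatever the budget.

**Proposition 1 (No Unconditional Exponential Bound)** *Let $n=2$, $\iota=1$ and $f(x)=e^{-x}$. Let $\psi$ be the newsvendor profit with price 2, cost 1 and capacity 1, and let $\ln2\in\Gamma$. Under Assumption 3, for every positive base point there is an $\epsilon>0$ such that*

$$
\frac1N\ln\Pr\Big\{\sup_\Gamma|\hat\phi-\phi|\ge\epsilon\Big\}\to0,
$$

*where the probability is over both the old data and the simulation.*

The reason is that a small fraction of tightly bunched old observations can take over the cluster.

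## 5 Concluding Remarks

Once the law of the cluster is known, the consistency of cross learning reduces to one deviation bound. Applied to the profit, it controls the objective. Applied to a difference quotient, it controls the decision.

The same proof covers the scaled class in Theorem 3 of FLS, under the same reading. There every sample is retained, so $p=1$, $\rho=\lim m/N$, and $Q$ is the law of the average of $n$ draws from $f$. The convergence $Q_N\to Q$ then follows directly from $\int|g_N-f|\to0$. We have not treated unbounded profits, boosting or co-learning.

## Appendix A: Proofs of Formal Results

For integrable $g\ge0$, write $g^\sharp(x)=|x|g(x)$. Condition (2) says that $\|f^\sharp\|<\infty$. Dilations $v\mapsto v(e^s\,\cdot)$ are translations in the variable $\ln|x|$. They therefore act isometrically and continuously on $L^k(\mathrm dx/|x|)$ for $1\le k<\infty$. Since $Ag(x)$ is the average of $g^\sharp(xe^s)$ over $|s|\le w$, we have

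$$
\|Ag\|\le\|g^\sharp\|,\qquad \int Ag\,\frac{\mathrm dx}{|x|}=\int g,\qquad Af\to f^\sharp\ \text{ in }L^1(\mathrm dx/|x|). \tag{6}
$$

Below, $C$ denotes a constant that does not depend on $N$ and may change from line to line.

**Proof of Lemma 1.** Let $Z_i=X_i^o/\theta^o$, with average $\bar Z\to1$ almost surely, and let $\hat f_s=N^{-1}\sum_iK_s(\cdot-Z_i)$. Then

$$
g_N(x)=\bar Z\hat f_{\lambda\bar Z}(\bar Zx),\qquad \int|\hat f_{\lambda\bar Z}-\hat f_\lambda|\le\int|K_{\bar Z}-K|\to0.
$$

Hence $\int|g_N-f|-\int|\hat f_\lambda-f|\to0$, and (D) gives the first claim. By (6), this is also the second claim when $n=1$.

For $n\ge2$, it suffices to show that

$$
\limsup\|Ag_N\|\le\|f^\sharp\|\quad\text{almost surely.} \tag{7}
$$

Indeed, the functions $2^{n-1}\{(Ag_N)^n+(Af)^n\}-(A|g_N-f|)^n$ are nonnegative. By (6) and the first claim, they converge in measure to $2^n(f^\sharp)^n$. Fatou's lemma, (6) and (7) then give $\|A|g_N-f|\|\to0$.

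To prove (7), fix $r>1$, and put $s=r\lambda$ and $S=A\hat f_s$. Once $1/r\le\bar Z\le r$, monotonicity of the kernel gives $K_{\lambda\bar Z}\le r^2K_s$, so $\|Ag_N\|\le r^2\|S\|$. The function $S$ is the sum of the independent functions $\xi_i=N^{-1}A[K_s(\cdot-Z_i)]$. Since $w$ is of order $1/N$ and $K$ is bounded,

$$
0\le\xi_i(x)\le\beta(x):=C\min\Big\{1,\frac{|x|}{N\lambda}\Big\},\qquad \int\xi_i\frac{\mathrm dx}{|x|}=\frac1N,\qquad\text{and so}\quad\|\xi_i\|\le CN^{-1/n}.
$$

*Step 1: the mean of $S$.* Let $\mu=\mathsf ES=A(K_s*f)$. Put $\alpha=1-1/n$ and $G_s(x)=|x|^\alpha K_s(x)$, and let $|\cdot|_k$ be the norm of $L^k(\mathrm dx)$. Use (6), the inequality $|x|^\alpha\le|y|^\alpha+|x-y|^\alpha$, and Young's convolution inequality. For every $R>0$, they give

$$
\|\mu\|\le\|f^\sharp\|+|G_s*f|_n\le\|f^\sharp\|+|G_s|_1\,|\min\{f,R\}|_n+|G_s|_n\,|(f-R)_+|_1.
$$

Here $|G_s|_1=s^\alpha|G_1|_1\to0$. Also $|G_s|_n=|G_1|_n$, which is finite because $|x|K(x)$ is bounded. Letting $N\to\infty$ and then $R\to\infty$ yields $\limsup\|\mu\|\le\|f^\sharp\|$.

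*Step 2: the mean of $V=\|S\|^n$.* Each term in the expansion of $S(x)^{j-1}$ involves fewer than $j$ of the $Z_i$. Given these variables, $S(x)$ has mean at most $\mu(x)+j\beta(x)$. By induction, and because $\beta$ is bounded,

$$
\mathsf ES^n\le\mu(\mu+n\beta)^{n-1}\le r\mu^n+C\mu\beta.
$$

Moreover,

$$
\int\mu\beta\,\frac{\mathrm dx}{|x|}\le\frac C{N\lambda}\int|x|(K_s*f)(x)\,\mathrm dx\to0.
$$

Hence $\limsup\mathsf EV\le r\|f^\sharp\|^n$.

*Step 3: the upper tail of $V$.* We repeat the argument. Let $k=\lceil(\ln N)^2\rceil$. Given any set of at most $nk$ of the $Z_i$, Minkowski's inequality bounds the conditional mean of $V$ by

$$
M=\big((\mathsf EV)^{1/n}+CnkN^{-1/n}\big)^n=\mathsf EV+o(1).
$$

Now $V$ is a sum of nonnegative terms $\int\xi_{i_1}\cdots\xi_{i_n}\,\mathrm dx/|x|$. For $j\le k$, each term in the expansion of $V^{j-1}$ thus involves at most $nk$ of the $Z_i$, so $\mathsf EV^j\le M\,\mathsf EV^{j-1}$. It follows that $\mathsf EV^k\le M^k$ and $\Pr\{V>rM\}\le r^{-k}$, which is summable in $N$.

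The Borel–Cantelli lemma gives $\limsup\|Ag_N\|^n\le r^{2n+2}\|f^\sharp\|^n$ almost surely. Letting $r\downarrow1$ along a sequence proves (7). $\square$

In the next three proofs, we fix a sequence of old data for which the conclusions of Lemma 1 hold.

**Proof of Lemma 2.** Let $U$ be the set of base points $\boldsymbol u$ with $d(\boldsymbol u,\boldsymbol z)\le\eta$. Sorting minimizes the Euclidean distance over permutations. So, for small $\eta$, the set $U$ is a disjoint union of $(n-1)$-dimensional balls of radius $\sqrt n\,\eta$, centered at the distinct permutations of $\boldsymbol z$. Its volume in the coordinates $(u_1,\dots,u_{n-1})$ is $v\eta^{n-1}$ for a constant $v>0$, with $v=1$ if $n=1$. A sample is retained exactly when it lies in the cone $\mathcal C=\{t\boldsymbol u:t\ne0,\ \boldsymbol u\in U\}$.

First suppose that the sample is drawn from $f$. We have $q_{\boldsymbol u}(t)=t^{-1}\prod_i\big(f^\sharp(tu_i)/u_i\big)$. By Hölder's inequality and continuity of dilations, $\boldsymbol u\mapsto q_{\boldsymbol u}$ is continuous into $L^1(\mathrm dt)$ at $\boldsymbol z$. It is also invariant under permutations. The law of the average, restricted to the event of retention, therefore has density

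$$
n\int_Uq_{\boldsymbol u}\,\mathrm d\boldsymbol u=nv\eta^{n-1}q_{\boldsymbol z}+o(\eta^{n-1})\quad\text{in }L^1(\mathrm dt). \tag{8}
$$

We now show that replacing $f$ by $g_N$ changes only the error term. Let $\boldsymbol x=t\boldsymbol u\in\mathcal C$, with $N$ large. By the choice of $w$, some permutation $\pi$ satisfies $|\ln(u_i/z_{\pi(i)})|\le w/2$ for all $i$. Then $x_i\in W(\tau z_{\pi(i)})$ for all $i$ whenever $\tau=te^s$ with $|s|\le w/2$. Hence

$$
w\,\mathbb I\{\boldsymbol x\in\mathcal C\}\le\sum_\pi\int\prod_{i=1}^n\mathbb I\{x_i\in W(\tau z_{\pi(i)})\}\frac{\mathrm d\tau}{|\tau|}.
$$

Integrate against $\prod_ie_i(x_i)$, for any integrable $e_1,\dots,e_n\ge0$, and apply Hölder's inequality in $\tau$. This gives

$$
\int_{\mathcal C}\prod_ie_i(x_i)\,\mathrm d\boldsymbol x\le n!\,2^nw^{n-1}\prod_i\|Ae_i\|.
$$

By telescoping, $|\prod_ig_N(x_i)-\prod_if(x_i)|$ is at most a sum of $n$ such products. In each, one factor is $|g_N-f|$ and the others are $f$ or $g_N$. By Lemma 1, its integral over $\mathcal C$ is $o(\eta^{n-1})$.

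Thus the measure $pQ_N$ also has a density given by the right side of (8). Its total mass is $p=(c_0+o(1))\eta^{n-1}$, where $c_0=nv\int q_{\boldsymbol z}\in(0,\infty)$. Dividing by $p$ gives $Q_N\to Q$ in total variation. Finally, $m\eta^{n-1}/N=c_2^{n-1}m^{1/n}/N\to c_1^{1/n}c_2^{n-1}$. $\square$

**Proof of Lemma 3.** Rescale so that $0\le h\le1$ and $\Delta=1$, and put $\delta=\epsilon/3$.

*Step 1: one function.* Let $e(t,x)\in[0,1]$ be measurable and independent of $\gamma$. Put $H(t)=\int e(t,x)g_N(x)\,\mathrm dx$ and $\mu_N=\int H\,\mathrm dQ_N$. Lemmas 1 and 2 give $\mu_N\to\bar e$.

If $J=\emptyset$ or $\hat e\ge\mu_N+2\delta$, then one of the following events occurs:

- For some $j\le m$, the inner average in $\hat e$ is at least $H(T_j)+\delta$.
- $\sum_{j\in J}\big(H(T_j)-\mu_N-\delta\big)\ge0$.

Given $\boldsymbol Z^{(j)}$, the $j$th inner average has $(m-1)n$ independent terms with mean $H(T_j)$. By (H), the first event has probability at most $m\exp(-2(m-1)\delta^2)$. This is at most $\exp(-mp\delta^2)$ for large $N$.

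Given $J$, the $T_j$ with $j\in J$ are i.i.d. with law $Q_N$. By (H), the second event has conditional probability at most $\exp(-2|J|\delta^2)$, which is also valid for $J=\emptyset$. Since $|J|$ is binomial and $\delta\le1/3$, its probability is at most

$$
\big(1-p+p\exp(-2\delta^2)\big)^m\le\exp(-mp\delta^2).
$$

*Step 2: a finite cover.* For a relatively open set $O\subset\Gamma'$, let $e_O(t,x)=\sup_{\gamma\in O}h(\gamma,t,x)$. This is measurable, because the supremum may be taken over a countable dense subset. As $O$ shrinks to a point $\gamma_0$, bounded convergence shows that both $\bar e_O$ and $\inf_O\bar h$ tend to $\bar h(\gamma_0)$. By compactness, finitely many sets $O$ with $\bar e_O<\inf_O\bar h+\delta$ cover $\Gamma'$. This cover does not depend on $N$.

For large $N$, the number $\mu_N$ attached to each $e_O$ is also below $\inf_O\bar h+\delta$. So if $\hat h(\gamma)\ge\bar h(\gamma)+3\delta$ for some $\gamma\in O$, then $\hat e_O\ge\mu_N+2\delta$. Apply Step 1 to each $e_O$, and repeat the argument for $1-h$. The probability in the lemma is at most $C\exp(-mp\epsilon^2/9)$. Because $mp/N\to\rho$, this is below $\exp(-\rho N\epsilon^2/10)$ for large $N$. $\square$

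**Proof of Theorem 1.** For (i), apply Lemma 3 to $h=\psi(|t|^\iota\gamma,|x|)$ with $\Delta=b-a$. If $\epsilon>b-a$, the event is empty.

For (ii) and (iii), let $\Gamma_\epsilon=\{\gamma\in\Gamma:|\gamma-\gamma^*|\ge\epsilon\}$. This set is compact, and we may assume it is nonempty.

For (ii), continuity of $\phi$ and uniqueness of $\gamma^*$ give $\delta:=\phi(\gamma^*)-\max_{\Gamma_\epsilon}\phi>0$. If $\hat\gamma\in\Gamma_\epsilon$, then $\hat\phi(\hat\gamma)\ge\hat\phi(\gamma^*)$ forces $\sup_\Gamma|\hat\phi-\phi|\ge\delta/2$. By (i) and the Borel–Cantelli lemma, this almost surely happens only finitely often. Taking $\epsilon=1,1/2,\dots$ proves conditional convergence, and integrating over the old data gives the unconditional statement.

For (iii), apply Lemma 3 on $\Gamma_\epsilon$ to

$$
h(\gamma,t,x)=\frac{\psi(|t|^\iota\gamma,|x|)-\psi(|t|^\iota\gamma^*,|x|)}{|\gamma-\gamma^*|}.
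$$

By (4), $|h|\le L$ and $\bar h\le-\sigma\epsilon$ on $\Gamma_\epsilon$. In particular, $\sigma\epsilon\le L$. If $\hat\gamma\in\Gamma_\epsilon$ and $J\ne\emptyset$, then $\hat h(\hat\gamma)\ge0$, so $\sup_{\Gamma_\epsilon}|\hat h-\bar h|\ge\sigma\epsilon$. Lemma 3, with $\Delta=2L$ and deviation $\sigma\epsilon$, gives (5). $\square$

**Proof of Proposition 1.** The function $\Phi(y)=\mathsf E[\psi(y,Z)]$ has the unique maximizer $\gamma_0=\ln2$. Since $Q$ has a density, $3\epsilon:=\Phi(\gamma_0)-\phi(\gamma_0)>0$.

Assume $z_1\le z_2$. For small $\delta>0$, let $s_\delta$ be the equal mixture of the uniform densities on $[z_i-\delta^3,z_i+\delta^3]$, $i=1,2$. The density $f_\delta=(1-\delta)f+\delta s_\delta$ satisfies Assumption 2. By convexity, its Kullback–Leibler divergence $D_\delta$ from $f$ satisfies

$$
D_\delta\le\delta\Big(1+\ln\frac1{2\delta^3}\Big)\to0\quad\text{as }\delta\to0.
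$$

Expand $tf_\delta(tz_1)f_\delta(tz_2)$. The terms containing a factor $f$ have bounded total mass. The remaining term, $\delta^2ts_\delta(tz_1)s_\delta(tz_2)$, is supported in $[1-\delta^3/z_1,\,1+\delta^3/z_2]$. Its mass on $|t-1|\le\delta^3/2$ is at least $1/(16\delta)$. So the law $Q$ associated with $f_\delta$ tends to the point mass at 1, and the associated benchmark satisfies $\phi_\delta(\gamma_0)\to\Phi(\gamma_0)$.

Fix $\delta$ so small that $\phi_\delta(\gamma_0)\ge\phi(\gamma_0)+2\epsilon$, and let $E_N=\{\hat\phi(\gamma_0)\ge\phi(\gamma_0)+\epsilon\}$. Write $\Pr_\delta$ for the joint law of the old data and the simulation when the demand density is $f_\delta$. Theorem 1(i), applied to $f_\delta$, gives $\Pr_\delta(E_N)\to1$.

The simulation has the same conditional law in both models, so the divergence of $\Pr_\delta$ from $\Pr$ is $ND_\delta$. The data-processing inequality yields

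$$
ND_\delta\ge{\Pr}_\delta(E_N)\ln\frac1{\Pr(E_N)}-\ln2.
$$

Hence $\liminf N^{-1}\ln\Pr(E_N)\ge-D_\delta$. The event $E_N$ does not depend on $\delta$ and implies $\sup_\Gamma|\hat\phi-\phi|\ge\epsilon$. Letting $\delta\to0$ completes the proof. $\square$
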